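\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}[section]
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A Lower Bound for Cascaded Group Testing\\ by Reduction to Binary Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascaded test is an ordered list of items, and its outcome is the first defective item in the list. We ask how much the order is worth when at most $K$ defectives among $N$ items must be identified non-adaptively and without error. We show that if $T\le N/2$ cascaded tests suffice for $K\ge \log_2\log_2N+6d(\ln\ln(d+2)+9)$ defectives, then $T$ standard binary tests suffice for $d$ defectives among the same items. For $T\le N/2$ and $K\ge 2\log_2\log_2N$, order therefore multiplies the number of identifiable defectives by at most $O(\log\log K)$, where earlier bounds gave $O(\sqrt{\log K})$. The term $\log_2\log_2N$ is asymptotically best possible. The factor becomes a constant if, in addition, $T=O(K^2\log_KN)$. For designs that tolerate $\Omega(T/K)$ adversarial erasures, we obtain a constant factor and no $\log_2\log_2N$ term. Our binary designs are constant-weight codes. The same argument shows that any binary design with $T\le N/2$ tests can be replaced by such a code, at the cost of a factor $O(\log\log K)$ in the number of defectives.
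\end{abstract}

\section{Introduction}
In \textit{group testing} \cite{dorfman,survey}, one looks for at most $K$ defectives among $N$ items by testing pools of items. A standard \textit{binary} test reports whether its pool contains a defective. We consider only the non-adaptive zero-error problem, where the tests are fixed in advance and must work for every defective set. Let $B(N,K)$ be the least number of binary tests needed. For $2\le K\le N^{1/3}$, it is known that
\begin{equation}\label{eq:binary}
c\,K^2\log_KN\le B(N,K)\le c'K^2\ln N
\end{equation}
with absolute constants $c,c'>0$; see \cite{dr,furedi} for the lower bound and \cite{pr} for an explicit construction. The two sides differ by a factor of order $\log K$, and closing this gap is a long-standing problem.

Mirza, Karamchandani and Balachandran \cite{mkb} introduced \textit{cascaded} tests, in which the pool is ordered and the first defective is reported. Let $T(N,K)$ be the corresponding minimum. They showed that $T(N,K)=\Omega(K^2)$ when $N\ge K^2$, and that $\textup{poly}(\log\log N)$ tests suffice for constant $K$. They left open the case of general $K$, and with it the size of the advantage of cascaded tests over binary tests. The small-error version of the model has since been studied in \cite{mkj}.

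The feasibility condition of \cite{mkb} has an older history. When the tests are permutations, it defines the \textit{$K$-suitable} families of Dushnik \cite{dushnik}, which determine the order dimension of two layers of the Boolean lattice; see \cite{ls} for an account. The construction of Hajnal and Spencer \cite{spencer} gives
\begin{equation}\label{eq:hs}
T(N,K)=O(K2^K\log\log N),
\end{equation}
and F\"uredi and Kahn \cite{fk} proved $T(N,K)=O(K^2\log N)$. The work closest to ours is that of Kierstead \cite{kierstead}, whose lower bounds give $T(N,K)=\Omega(K^2\log_KN)$ for $2\log_2\log_2N\le K\le\sqrt N$. In this range, the two models can be compared by combining his bound with the binary upper bound. This shows that order saves at most a factor $O(\log K)$ in the number of tests, or gains at most a factor $O(\sqrt{\log K})$ in the number of defectives. Such a comparison inherits the whole gap in \eqref{eq:binary}. It leaves open the possibility that cascaded designs attain the lower end of the gap while binary designs remain at the upper end.

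In this work, we compare the models directly, by extracting a binary design from a cascaded one. Let
\[
\varphi(d):=6d\,\big(\ln\ln(d+2)+9\big).
\]
Our main result is that $K\ge\log_2\log_2N+\varphi(d)$ implies
\begin{equation}\label{eq:headline}
T(N,K)\ge\min\{B(N,d),\,N/2\}.
\end{equation}
For designs with at most $N/2$ tests and $K\ge2\log_2\log_2N$, this reduces the factor $O(\sqrt{\log K})$ to $O(\log\log K)$. It also rules out the possibility above: if such a design meets Kierstead's bound up to a constant, then a binary design for $\Theta(K)$ defectives meets the lower bound in \eqref{eq:binary} up to a constant. By \eqref{eq:hs}, the coefficient of $\log_2\log_2N$ cannot be lowered. We do not determine $T(N,K)$ itself. Our results tie it to the binary optimum, whatever that turns out to be.

The proof hides each item greedily behind other items. Its main observation is that the sets of tests where items remain visible have small pairwise intersections, so that they can be cut into the words of a code. The other tools are classical: Lov\'asz's analysis of greedy covering \cite{lovasz}, the Johnson bound \cite{johnson}, the counting of private subsets \cite{eff,furedi}, and a halving argument in the spirit of \cite{kierstead}.

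Section~\ref{Sec:PF} fixes the notation and Section~\ref{Sec:Ext} describes the extraction. We prove the lower bound in Section~\ref{Sec:LB} and compare the two models in Section~\ref{Sec:Adv}. Section~\ref{Sec:Other} treats binary designs and erasures, and Section~\ref{Sec:Disc} lists open questions.

\section{Problem Formulation}\label{Sec:PF}
Let $V$ be a set of $N\ge2$ items, and let $1\le K\le N$. A \textit{cascaded design} consists of $T$ ordered subsets of $V$, called tests and indexed by $[T]=\{1,\dots,T\}$. A test returns its first defective item, or $0$ if it has none. The design is \textit{feasible} for $N,K$ if distinct defective sets of size at most $K$ give distinct outcome vectors. Feasibility of a binary design is defined in the same way.

Let $C_v\subseteq[T]$ be the set of tests containing $v$. For $u\ne v$, let $W(u,v)$ be the set of tests that contain both items and list $u$ before $v$. We say that $u$ \textit{blocks} $v$ in these tests. Clearly,
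\begin{equation}\label{eq:tour}
C_u\cap C_v=W(u,v)\cup W(v,u).
\end{equation}
If $v\notin S$, the defective sets $S$ and $S\cup\{v\}$ give different outcomes exactly on the tests of $C_v$ where no item of $S$ blocks $v$. Hence, as in \cite[Theorem 1]{mkb}, a feasible design satisfies
\begin{equation}\label{eq:feas}
C_v\setminus\bigcup_{u\in S}W(u,v)\ne\emptyset
\quad\text{if } v\notin S,\ |S|\le K-1.
\end{equation}

\begin{exmp}\label{ex:small}
Let $V=\{a,b,c,e\}$, and let the four tests be $(a,b,c,e)$, $(b,a,e,c)$, $(c,e,a,b)$ and $(e,c,b,a)$. Then $C_a=[4]$, $W(b,a)=\{2,4\}$ and $W(c,a)=W(e,a)=\{3,4\}$.
\end{exmp}

Our binary designs will satisfy the distance criterion of Kautz and Singleton \cite{ks}. Throughout, $d$ is a positive integer.

\begin{definition}[$d$-code]
A \textit{$d$-code} of length $T$ is a collection of subsets of $[T]$, called words, such that for some integers $\mu\ge0$ and $w>d\mu$, every word has size $w$ and any two words share at most $\mu$ elements. Let $P(N,d)$ be the least length of a $d$-code with $N$ words.
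\end{definition}

Assign a word to each item, and place the item in the tests that its word lists. If there are at most $d$ defectives, then every non-defective item lies in at least $w-d\mu>0$ negative tests. Thus, for $d\le N$,
\begin{equation}\label{eq:chain}
T(N,d)\le B(N,d)\le P(N,d)\le N,
\end{equation}
where the last bound comes from singletons. We also need the standard Gilbert--Varshamov estimate.

\begin{claim}\label{cl:gv}
$P(N,d)\le16d^2\ln N$.
\end{claim}
\begin{proof}
Let $m=\lceil\ln N\rceil\le2\ln N$. The fraction of strings in $[8d]^{dm}$ that agree with a given string in at least $m$ places is at most $\binom{dm}{m}(8d)^{-m}\le(e/8)^m\le1/N$. So we can greedily choose $N$ strings with pairwise agreement at most $m-1$. The sets $\{(i,x_i):i\in[dm]\}$ of the chosen strings $x$ form a $d$-code of length $8d^2m$.
\end{proof}

\section{Extracting Codes from a Design}\label{Sec:Ext}
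This section uses only \eqref{eq:tour}. For $A\subseteq C_v$, define the \textit{gain} of $A$ to be
\[
g_v(A):=\max_{u\ne v}|A\cap W(u,v)|.
\]

\noindent{\bf Procedure $\mathcal G$:} For each item $v$ separately, set $A\leftarrow C_v$ and repeat the following:
\begin{enumerate}
\item If $g_v(A)=0$, stop.
\item Choose an item $u$ attaining $g_v(A)$, and update $A\leftarrow A\setminus W(u,v)$. We call this a \textit{step}. Its gain is the number of tests removed.
\end{enumerate}

Since $A$ shrinks, its gain never increases. For an integer $\gamma\ge0$, let $A_v(\gamma)$ be the first set in the run for $v$ whose gain is at most $\gamma$, and put $a_v(\gamma):=|A_v(\gamma)|$. In particular, $A_v(0)$ is the final set. For $\ell\ge1$, let $s_v(\ell)$ be the number of steps of gain at least $\ell$. The set left after these steps is $A_v(\ell-1)$.

\begin{exmp}
In Example~\ref{ex:small}, the run for $a$ may choose $c$, with gain $2$, and then $b$, with gain $1$. This gives $A_a(2)=[4]$, $A_a(1)=\{1,2\}$ and $A_a(0)=\{1\}$.
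\end{exmp}

\subsection{Blocks}
The runs for different items are not coordinated. Nevertheless, the sets that they leave are nearly disjoint.

\begin{lemma}\label{lem:int}
If $u\ne v$, then $|A_u(\gamma)\cap A_v(\gamma)|\le2\gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:tour}, the intersection is contained in
\[
\big(A_v(\gamma)\cap W(u,v)\big)\cup\big(A_u(\gamma)\cap W(v,u)\big).
\]
Each of these two sets has at most $\gamma$ elements, by the definition of the gain.
\end{proof}

Given an integer $w\ge1$, cut each $A_v(\gamma)$ into $\lfloor a_v(\gamma)/w\rfloor$ disjoint \textit{blocks} of size $w$, and discard the remainder. Let $M(\gamma,w)$ be the total number of blocks. Blocks of the same item are disjoint, so by Lemma~\ref{lem:int} any two blocks share at most $2\gamma$ tests. Therefore, \textit{if $w>2d\gamma$, the blocks form a $d$-code with $M(\gamma,w)$ words}.

One item may supply several words and another none. This is what will allow us to keep both $N$ and $T$ unchanged. Writing $\avg$ for the arithmetic mean, we have for every non-empty $U\subseteq V$,
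\begin{equation}\label{eq:avg}
\avg_{v\in U}a_v(\gamma)\le\frac{w\,M(\gamma,w)}{|U|}+w-1.
\end{equation}

\subsection{Counting Steps}
If there is no large code, then \eqref{eq:avg} makes the sets $A_v(\gamma)$ small on average. The next lemma turns this into a bound on the number of steps.

\begin{lemma}\label{lem:steps}
Let $\ell\ge1$ be an integer, let $\alpha>0$, and let $U\subseteq V$ satisfy $|U|\ge\min\{d,T\}$. Suppose that $\avg_{v\in U}a_v(\gamma)\le\alpha d(\gamma+1)$ for all $\gamma\ge\ell$. Then
\[
\avg_{v\in U}s_v(\ell)\le(\alpha+10)d+\alpha d\ln\Big(1+\frac{T}{d^2\ell}\Big).
\]
\end{lemma}
\begin{proof}[Proof Sketch]
The steps with gain in $(\gamma/2,\gamma]$ remove disjoint parts of $A_v(\gamma)$, so on average there are $O(\alpha d)$ of them. We sum this over the dyadic scales between $\ell$ and $T/d^2$. Above $T/d^2$, the Johnson bound gives a convergent series with sum $O(d)$. Appendix~\ref{App:steps} gives the full proof.
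\end{proof}

\section{Lower Bound}\label{Sec:LB}
\begin{thm}\label{thm:main}
Consider a cascaded design that is feasible for $N,K$ and has $T\le N/2$ tests. If $T<P(N,d)$, then
\begin{multline}\label{eq:main}
K\le\log_2\log_2N+18d\\
+6d\ln\Big(1+\frac{24\,T\ln(d+2)}{d^2\ln N}\Big).
\end{multline}
Consequently, if $K\ge\log_2\log_2N+\varphi(d)$, then
\[
T\ge P(N,d)\ge B(N,d).
\]
\end{thm}
\begin{proof}[Proof Sketch]
Choose $\ell$ of order $\ln N/\ln(d+2)$, so that $[T]$ has at most $N/2$ non-empty subsets of size less than $2\ell$. By Lemma~\ref{lem:int}, at least half of the items then satisfy $a_v(\gamma)\le2\gamma$ for all $\gamma<\ell$. For these items, each step of gain less than $\ell$ halves the current set, and the run ends with the empty set. There are at most $\log_2\ell+2$ such steps.

Since $T<P(N,d)$, no value of $\gamma$ yields $N$ blocks of size $2d\gamma+1$. Lemma~\ref{lem:steps} therefore bounds the number of remaining steps. By \eqref{eq:feas}, a run that ends with the empty set has at least $K$ steps, which gives \eqref{eq:main}. Finally, Claim~\ref{cl:gv} shows that there are only $O(\log\log d)$ dyadic scales between $\ell$ and $T/d^2$. Appendix~\ref{App:main} gives the full proof.
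\end{proof}

Theorem~\ref{thm:main} implies \eqref{eq:headline}. Some restriction such as $T\le N/2$ is necessary, as the following example shows.

\begin{exmp}
On the items $v_1,\dots,v_N$, the $N-1$ tests $(v_i,v_N)$, $i<N$, are feasible for $K=N-1$. In contrast, $N-1$ binary tests can handle only $O(\sqrt N)$ defectives \cite{dr}.
\end{exmp}

\section{The Advantage of Cascaded Testing}\label{Sec:Adv}
\subsection{Number of Defectives}
For given $N$ and $T$, let $K_{\rm c}$ and $K_{\rm b}$ be the largest values of $K$ with $T(N,K)\le T$ and $B(N,K)\le T$, respectively.

\begin{corollary}\label{cor:def}
If $\log_2(N+1)\le T\le N/2$, then
\begin{align*}
K_{\rm c}&\le\log_2\log_2N+\varphi(K_{\rm b}+1),\\
K_{\rm c}&\ge\max\{K_{\rm b},\ (1-o(1))\log_2\log_2N\},
\end{align*}
where the $o(1)$ term tends to zero as $N\to\infty$.
\end{corollary}
\begin{proof}
For $d=K_{\rm b}+1$ we have $T<B(N,d)$, so Theorem~\ref{thm:main} gives the upper bound. The lower bound follows from \eqref{eq:chain} and \eqref{eq:hs}.
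\end{proof}

In this range, $K_{\rm c}$ thus equals $K_{\rm b}+\log_2\log_2N$ up to a factor $O(\log\log(K_{\rm b}+2))$. When $T=O(\log N)$ we have $K_{\rm b}=O(1)$, and both bounds are $(1+o(1))\log_2\log_2N$. So the additive term in Theorem~\ref{thm:main} is asymptotically sharp.

\subsection{Designs Near the Lower Bound}
The loss in the conversion is smaller for more efficient designs.

\begin{corollary}\label{cor:near}
Let $K\ge\max\{2,\,2\log_2\log_2N\}$ and $R\ge1$. If a feasible cascaded design has $T\le\min\{N/2,\ RK^2\log_KN\}$ tests, then $P(N,d)\le T$ for every
\[
d\le\frac{K}{24(12+\ln R)}.
\]
\end{corollary}
\begin{proof}
Suppose that $T<P(N,d)$, and put $y=K/d$. Since $d+2\le K$, inequality \eqref{eq:main} gives $y/2\le18+6\ln(25Ry^2)$. Hence $y<75+12\ln R+24\ln y$. As $24\ln y\le y/2+69$ for all $y>0$, we get $y<288+24\ln R$, a contradiction.
\end{proof}

For constant $R$ and large $K$, this gives a binary design for $d=\Theta(K)$ defectives with $O(d^2\log_dN)$ tests. In this range, Kierstead's bound cannot be attained without also attaining the binary lower bound.

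\subsection{Number of Tests}
To compare the models at the same $K$, we need to know how quickly $B(N,K)$ grows with $K$. The bounds \eqref{eq:binary} control this growth on average.

\begin{corollary}\label{cor:tests}
Let $m\ge2$ be an integer with $2\log_2\log_2N\le2^m\le N^{1/3}$. Then
\[
\Bigg(\prod_{i=m+1}^{2m}\frac{B(N,2^i)}{T(N,2^i)}\Bigg)^{1/m}=O(\log^2m),
\]
with an absolute implied constant.
\end{corollary}

Appendix~\ref{App:tests} gives the proof. Every $K=2^i$ here has $\log K=\Theta(m)$. The saving in tests is therefore $O((\log\log K)^2)$ in geometric mean, compared with the earlier bound of $O(\log K)$.

\section{Binary Designs and Noisy Outcomes}\label{Sec:Other}
\subsection{Binary Designs}
The distance criterion of \cite{ks} is sufficient for feasibility, but not necessary. Our argument shows that little is lost by insisting on it. There is no additive term here, so the result also applies to fixed $K$ as $N\to\infty$.

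\begin{thm}\label{thm:bin}
If a binary design with $T\le N/2$ tests is feasible for $N,K$, and $K\ge\varphi(d)$, then $T\ge P(N,d)$.
\end{thm}

The proof, in Appendix~\ref{App:bin}, replaces the halving steps by a single step.

\subsection{Erasures}
A design \textit{tolerates $E$ erasures} for $K$ defectives if distinct defective sets of size at most $K$ give outcome vectors that differ in more than $E$ tests. Correcting $f$ arbitrary wrong outcomes is the case $E=2f$. Each of $K$ defectives must be returned by more than $E$ tests, so a cascaded design always has $E<T/K$. For designs within a constant factor of this limit, order gains only a constant factor.

\begin{thm}\label{thm:noise}
Suppose that a cascaded design with $T$ tests on $N$ items tolerates $E\ge1$ erasures for $K$ defectives, and let $\varepsilon=EK/T$. Then for every
\[
d\le\frac{K}{64\,(9+\ln(1/\varepsilon))},
\]
there is a binary design with $T$ tests on $N$ items, given by a $d$-code, that tolerates $\lfloor E/8\rfloor$ erasures for $d$ defectives.
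\end{thm}
\begin{proof}[Proof Sketch]
Procedure $\mathcal G$ now needs $K$ steps just to leave at most $E$ tests. Only the scales between $E/d$ and $T/d^2$ matter, and there are $O(\log(K/(d\varepsilon)))$ of them. Appendix~\ref{App:noise} gives the full proof.
\end{proof}

Any binary design becomes a cascaded design with at least the same tolerance once its pools are ordered. So for fixed $\varepsilon$, the comparison is tight up to constant factors in the numbers of defectives and erasures.

\section{Discussion}\label{Sec:Disc}
With at most $N/2$ tests, order is worth at most $\log_2\log_2N$ additional defectives and a factor $O(\log\log K)$. The constants were not optimized, and the improvement over earlier comparisons is asymptotic. We do not know whether the factor can be made constant in the noiseless setting. It arises because Procedure $\mathcal G$ may spend comparable numbers of steps at many scales, while each code uses only one scale. We also do not know whether the bound of Corollary~\ref{cor:tests} holds for each $K$ separately. It would follow from an estimate of the form $B(N,hd)=O(h^2)\,B(N,d)$.

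\appendices
\section{Proof of Lemma~\ref{lem:steps}}\label{App:steps}
\begin{proof}
Let $g_1\ge g_2\ge\cdots$ be the gains of the steps for an item $v$. The steps of gain at most $\gamma$ remove disjoint subsets of $A_v(\gamma)$, so $\sum_{i:g_i\le\gamma}g_i\le a_v(\gamma)$. Since $\sum_{\gamma\ge g}\frac{g}{\gamma(\gamma+1)}=1$ for every integer $g\ge1$,
\begin{equation}\label{eq:sum}
s_v(\ell)=\sum_{i:g_i\ge\ell}\ \sum_{\gamma\ge g_i}\frac{g_i}{\gamma(\gamma+1)}
\le\sum_{\gamma\ge\ell}\frac{a_v(\gamma)}{\gamma(\gamma+1)}.
\end{equation}
We average \eqref{eq:sum} over $U$ and split the sum at $\Gamma:=\lceil T/d^2\rceil$.

\textit{Terms with $\ell\le\gamma\le\Gamma$:} If there are any, then by hypothesis they contribute at most
\[
\sum_{\gamma=\ell}^{\Gamma}\frac{\alpha d}{\gamma}
\le\alpha d\Big(1+\ln\frac\Gamma\ell\Big)
\le\alpha d+\alpha d\ln\Big(1+\frac T{d^2\ell}\Big).
\]

\textit{Terms with $\gamma>\Gamma$:} Put $w=\lceil2\sqrt{\gamma T}\rceil$ and $M=M(\gamma,w)$. Let $m_t$ be the number of blocks containing the test $t$. Any two blocks share at most $2\gamma$ tests, so the Cauchy--Schwarz inequality gives
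\[
\frac{(Mw)^2}{T}\le\sum_{t\in[T]}m_t^2\le Mw+2\gamma M^2 .
\]
As $2\gamma\le w^2/(2T)$, it follows that
\[
M\le 2T/w\le\sqrt{T/\gamma}\le\min\{d,T\}\le|U|.
\]
By \eqref{eq:avg}, $\avg_{v\in U}a_v(\gamma)\le2w-1\le5\sqrt{\gamma T}$. These terms therefore contribute at most
\[
5\sqrt T\sum_{\gamma>\Gamma}\gamma^{-3/2}\le10\sqrt{T/\Gamma}\le10d.
\]
Adding the two contributions proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{App:main}
\begin{proof}
Assume $T\le N/2$ and $T<P(N,d)$. By Claim~\ref{cl:gv}, $T<16d^2\ln N$. Set
\[
b:=\ln(d+2)>1,\qquad x:=\frac{\ln N}{24b},\qquad \ell:=\lceil x\rceil .
\]

\textit{Step 1: There are few small sets of tests.} We claim that
\begin{equation}\label{eq:small}
\sum_{j=1}^{2\ell-1}\binom Tj\le\frac N2\qquad\text{and}\qquad \ell\le\log_2N.
\end{equation}
For $\ell=1$ this holds because $T\le N/2$ and $N\ge2$. Otherwise $x>1$, so $N>e^{24}$, $2\ell-1\le3x$ and $\ell\le2x\le\log_2N$. Let $p=(8d)^{-2}$. Then $pT\le\frac14\ln N$. Also $\ln(1/p)\le4b$, because $8d\le(d+2)^2$. Hence
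\[
\sum_{j\le3x}\binom Tj\le p^{-3x}(1+p)^T\le e^{12bx+pT}\le N^{3/4}\le\frac N2.
\]

\textit{Step 2: Choosing an item.} Let
\[
U:=\{v\in V: a_v(\gamma)\le2\gamma\text{ for all }0\le\gamma<\ell\}.
\]
By Lemma~\ref{lem:int}, a set of $2\gamma+1$ tests is contained in $A_v(\gamma)$ for at most one $v$. So at most $\binom T{2\gamma+1}$ items have $a_v(\gamma)>2\gamma$. By \eqref{eq:small}, $|U|\ge N/2\ge T$.

For $\gamma\ge\ell$, the blocks of size $w=2d\gamma+1$ form a $d$-code of length $T<P(N,d)$. Thus $M(\gamma,w)<N\le2|U|$, and \eqref{eq:avg} gives
\[
\avg_{v\in U}a_v(\gamma)\le3w-1\le6d(\gamma+1).
\]
We apply Lemma~\ref{lem:steps} with $\alpha=6$. Since $\ell\ge x$, some $v\in U$ satisfies
\begin{equation}\label{eq:big}
s_v(\ell)\le16d+6d\ln\Big(1+\frac{24\,Tb}{d^2\ln N}\Big).
\end{equation}

\textit{Step 3: Hiding this item.} Consider a step for $v$ with gain $g<\ell$. It starts from a subset of $A_v(g)$, which has at most $2g<2\ell$ elements, so it removes at least half of the current set. If there are $n\ge1$ such steps, the last one starts from a non-empty set of size at most $2\ell/2^{n-1}$. Hence $n\le\log_2\ell+2$.

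Since $v\in U$, we have $a_v(0)=0$. The items chosen in the run therefore block $v$ in every test of $C_v$, and by \eqref{eq:feas} there are at least $K$ of them. Thus
\[
K\le s_v(\ell)+\log_2\ell+2 .
\]
Together with \eqref{eq:small}, \eqref{eq:big} and $2\le2d$, this proves \eqref{eq:main}.

Finally, $T<16d^2\ln N$ gives
\begin{equation}\label{eq:last}
1+\frac{24\,Tb}{d^2\ln N}<385b<e^6b .
\end{equation}
So \eqref{eq:main} implies $K<\log_2\log_2N+\varphi(d)$. The second assertion of the theorem is the contrapositive, combined with \eqref{eq:chain}.
\end{proof}

\section{Proof of Corollary~\ref{cor:tests}}\label{App:tests}
\begin{proof}
If $m$ is bounded then so is $N$, and we may therefore assume that $m$ is large. Let $r$ be the least integer with $2^r\ge12(\ln(2m)+9)$. Then $r\le m/2$. Write $B_i:=B(N,2^i)$.

For $m<i\le2m$, both $\varphi(2^{i-r})$ and $\log_2\log_2N$ are at most $2^{i-1}$. By \eqref{eq:headline} and $B_{i-r}\le N$, we get $T(N,2^i)\ge B_{i-r}/2$. The resulting product telescopes:
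\[
\prod_{i=m+1}^{2m}\frac{B_i}{T(N,2^i)}
\le2^m\prod_{j=m-r+1}^{m}\frac{B_{j+m}}{B_j}.
\]
Claim~\ref{cl:gv} and the lower bound in \eqref{eq:binary} give $B_{j+m}/B_j\le Cm4^m$ for an absolute constant $C$. The $m$-th root of the product is thus at most $2\cdot4^r(Cm)^{r/m}=O(\log^2m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bin}}\label{App:bin}
\begin{proof}
For a binary design, define $W(u,v):=C_u\cap C_v$. Then \eqref{eq:tour} holds. So does \eqref{eq:feas}, since otherwise $S$ and $S\cup\{v\}$ would give the same outcomes. All of Section~\ref{Sec:Ext} therefore applies. Moreover,
\[
|A_u(\gamma)\cap A_v(\gamma)|\le|A_v(\gamma)\cap W(u,v)|\le\gamma ,
\]
so at most $\binom T{\gamma+1}$ items have $a_v(\gamma)>\gamma$.

Suppose that $T<P(N,d)$, and choose $b$ and $\ell$ as in Appendix~\ref{App:main}. Let $U$ be the set of items with $a_v(\gamma)\le\gamma$ for all $0\le\gamma<\ell$. By \eqref{eq:small}, $|U|\ge N/2$. As in Step 2 of that appendix, some $v\in U$ satisfies \eqref{eq:big}.

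A step for $v$ with gain $g<\ell$ starts from a set of at most $g$ tests, and so empties it. There is at most one such step. Since $a_v(0)=0$, condition \eqref{eq:feas} gives $K\le s_v(\ell)+1$. By \eqref{eq:big} and \eqref{eq:last}, $K<\varphi(d)$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{App:noise}
\begin{proof}
Let $F=\lfloor E/8\rfloor$ and $w_\gamma=2d\gamma+F+1$. Suppose that $M(\gamma,w_\gamma)\ge N$ for some $\gamma\ge0$, and use $N$ of these blocks as a binary design. Each block has at least $F+1$ tests outside the union of any $d$ others. So the design tolerates $F$ erasures for $d$ defectives, as required.

Otherwise, \eqref{eq:avg} gives, for all $\gamma\ge0$,
\begin{equation}\label{eq:noise}
\avg_{v\in V}a_v(\gamma)\le2w_\gamma-1\le4d\gamma+E/4+1 .
\end{equation}
Let $\ell$ be the integer with $\ell-1\le E/(16d)<\ell$, and put $y=K/d$. For $\gamma\ge\ell$, the right side of \eqref{eq:noise} is at most $8d(\gamma+1)$. Also $T/(d^2\ell)\le16T/(dE)=16y/\varepsilon$. Since $N\ge K\ge d$, Lemma~\ref{lem:steps} applies with $U=V$ and $\alpha=8$, and gives
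\[
\avg_{v\in V}s_v(\ell)\le18d+8d\ln(17y/\varepsilon).
\]

For $\gamma=\ell-1$, the right side of \eqref{eq:noise} is at most $E/2+1\le\frac34(E+1)$. By Markov's inequality, at least $N/4$ items have $a_v(\ell-1)\le E$. The design tolerates $E$ erasures, so every set in \eqref{eq:feas} has more than $E$ elements. Each of these items therefore has $s_v(\ell)\ge K$, and $\avg_{v\in V}s_v(\ell)\ge K/4$.

Combining the two estimates,
\[
y\le72+32\ln(17y/\varepsilon)<163+32\ln(1/\varepsilon)+32\ln y .
\]
As $32\ln y\le y/2+102$ for all $y>0$, we obtain $y<530+64\ln(1/\varepsilon)$. This contradicts the assumption on $d$.
\end{proof}

\end{document}
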